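# Accelerated and Optimal Rates for Confidence-Aware Imitation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Confidence-Aware Imitation Learning (CAIL) learns a model and a confidence for each demonstration through a one-step pseudo-update. Its known guarantee is an $O(1/\sqrt T)$ bound on a squared gradient, which does not certify the learned confidence. We show that the pseudo-update is an acceleration mechanism. With new learning rates, the outer loss approaches its global minimum at the optimal rate $O(1/T^2)$, even for nonconvex imitation losses. The inner and outer gradients need not align along the run: it suffices that some unknown Lipschitz choice of confidence aligns them. For convex outer losses, sufficiently diverse demonstrations guarantee such a choice. We then study the confidence under an error bound on the inner loss. If the outer loss grows quadratically from a unique minimizer, the averaged confidence is globally optimal up to $O(1/T^2)$. If the minimizer is not unique but a fixed confidence is aligned, CAIL attains $O(1/T+\nu/\sqrt T)$ under noise level $\nu$. We prove a matching lower bound for randomized algorithms.

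## 1 Introduction

We study how fast useful demonstrations can be identified in a dataset of mixed quality. Zhang, Cao, Sadigh and Sui [1] posed this task as a bi-level problem. An inner loss fits a model to confidence-weighted demonstrations, and an outer loss scores the model on evaluation data. Their algorithm, CAIL, takes a trial step on the model, corrects the confidence by differentiating through that step, and then retakes the step.

Their main theorem assumes that the inner and outer gradients align at every iteration. It uses learning rates $\mu\propto 1/T$ for the model and $\alpha\propto1/\sqrt T$ for the confidence, and concludes that
$$\min_{\tau\le T}\mathbb E\|\nabla_\beta\mathcal L_{\rm out}\|^2=O(1/\sqrt T).$$
This leaves two difficulties. First, the gradient is taken through one step and so carries a factor $\mu$. Under the boundedness assumptions of [1], its square is $O(1/T^2)$ for *every* confidence, and the confidence moves by only $O(1/\sqrt T)$ during the whole run. Second, alignment is required of the confidence that the algorithm currently holds, although finding such a confidence is the purpose of learning.

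We keep a model learning rate of order $1/\tau$ and let the confidence learning rate *grow* like $\tau^2$. The confidence then acts as the momentum variable of an accelerated method. Our contributions are the following.

- We prove that the last model has outer-loss gap $O(1/T^2+\nu/T)$, with no convexity of the inner loss (Theorem 1). Nonconvex outer losses are covered by randomizing the length of the pseudo-update.
- We prove that the averaged confidence solves the true bi-level problem globally at rate $O(1/T^2)$ when the evaluation data identify the model (Theorem 2). For diverse demonstrations, both accelerated rates hold with no alignment assumption (Theorem 3).
- When the model is not identified and a fixed confidence is aligned, we show that the minimax rate for the confidence is $\Theta(1/T+\nu/\sqrt T)$, and that CAIL attains it (Theorems 4 and 5).

## 2 Related Work

**One-Step Reweighting.** The pseudo-update comes from example reweighting [2, 3], where the guarantees concern stationarity. MeritFed [4] matches SGD on the useful data sources by approximately solving a weight subproblem at each step. Das et al. [5] obtain a global rate of $\tilde O(1/\sqrt T)$ for data mixing. They assume strongly convex inner losses and a convex bi-level objective, and use Hessian information and logarithmically many inner steps. Their example in which one step fails uses exponentiated updates and a distant initialization. It is consistent with our bounds, which use Euclidean projection and depend on the initialization.

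**General Bi-Level Optimization.** For strongly convex inner problems, implicit differentiation gives a squared hypergradient of $O(1/T)$, whereas one-step differentiation is biased in general [6, 7]. Recent lower bounds [8, 9] also concern stationarity. Xiao and Chen [10] obtain global convergence under Polyak–Łojasiewicz-type conditions on a penalized objective. Our guarantees are global on a class whose bi-level objectives can have spurious local minima.

**Acceleration and Meta-Gradients.** The closest work to Theorem 1 is by Flennerhag et al. [11], who relate meta-gradients to momentum and compare against a fixed meta-parameter. For convex objectives and a stylized averaged scheme, they prove a rate of $O(1/T)$. They obtain $O(1/T^2)$ given hints whose error is bounded by a multiple of the change in the objective's gradient. We need no such hints, analyze the CAIL iteration itself, and allow a moving comparator.

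**Techniques.** Our one-step inequality extends the analysis of [12, 13], and our alignment condition generalizes quasar-convexity [14]. Exponentially distributed step lengths come from [15, 16, 17], and moving comparators from [18]. The lower bound uses the chain technique of [19] and its probabilistic form [20], with a new chain that passes through the inner optimality conditions.

## 3 Problem Setting

Let $\theta\in\mathbb R^p$ be the model parameters. The confidence $\beta$ lies in a compact convex set $B\subset\mathbb R^n$ of diameter at most $D$, for example the nonnegative vectors of mean one. As in [1], it reweights the losses of the demonstrated state-action pairs:
$$\mathcal L_{\rm in}(\theta,\beta)=\ell_0(\theta)+\sum_{i=1}^n\beta_i\ell_i(\theta),\qquad v(\theta,\beta):=\nabla_\theta\mathcal L_{\rm in}(\theta,\beta).$$
The outer loss is bounded below, and we write $F=\mathcal L_{\rm out}-\inf\mathcal L_{\rm out}$. Each iteration draws a fresh mini-batch, which gives an affine map $\hat v(\theta,\beta)=\hat v_0(\theta)+\hat J(\theta)\beta$. Gradients of $F$ are exact, since the evaluation set is small. The following assumption holds throughout.

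**Assumption 1.** The gradient $\nabla F$ is $L$-Lipschitz, and $v(\cdot,\beta)$ is $M$-Lipschitz for each $\beta\in B$. The map $\hat v$ is unbiased, $\|\hat J\|\le\sigma_1$ almost surely, and $\mathbb E\|\hat v(\theta,\beta)-v(\theta,\beta)\|^2\le\nu^2$ for all $\theta$ and all $\beta\in B$.

In particular, $v$ is $\sigma_1$-Lipschitz in $\beta$. Results about the confidence use one more assumption.

**Assumption 2.** For each $\beta\in B$, the set $\mathcal S(\beta)=\arg\min_\theta\mathcal L_{\rm in}(\theta,\beta)$ is nonempty. For some $0<m\le M$, we have $m\operatorname{dist}(\theta,\mathcal S(\beta))\le\|v(\theta,\beta)\|$ for all $\theta$ and all $\beta\in B$.

This covers strongly convex losses and nonconvex Polyak–Łojasiewicz losses [21]. We measure a confidence by the bi-level objective
$$\Phi(\beta)=\inf_{\theta\in\mathcal S(\beta)}F(\theta).$$
Since $\Phi\ge0$, a bound on $\Phi(\beta)$ also bounds the global suboptimality of $\beta$. We write $\Delta=\mathcal L_{\rm in}(\theta_0,\beta_0)-\inf_\theta\mathcal L_{\rm in}(\theta,\beta_0)$.

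## 4 Accelerated Confidence-Aware Imitation Learning

We compare the algorithm with a rule that assigns a confidence to each model. The algorithm never sees this rule.

**Definition 1.** (Aligned Rule) A $\rho$-Lipschitz map $u:\mathbb R^p\to B$ is *$(c,\delta)$-aligned on $X\subseteq\mathbb R^p$*, where $c>0$ and $\delta\ge0$, if
$$\langle\nabla F(\theta),v(\theta,u(\theta))\rangle\ge cF(\theta)-\delta\qquad\text{for all }\theta\in X.$$

The slack $\delta$ allows imperfect alignment. Decreasing $c$ preserves the inequality, so we always take $c\le M$.

### 4.1 Optimization of Outer and Inner Loss

Let $\Pi_B$ be the Euclidean projection onto $B$. Starting from $\theta_0$ and $\beta_0\in B$, we use one mini-batch for all three lines of
$$
\begin{aligned}
\theta'_\tau&=\theta_\tau-s_\tau\mu_\tau\hat v(\theta_\tau,\beta_\tau),\\
\beta_{\tau+1}&=\Pi_B\big(\beta_\tau+\alpha_\tau\mu_\tau\hat J(\theta_\tau)^\top\nabla F(\theta'_\tau)\big),\\
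\theta_{\tau+1}&=\theta'_\tau-\mu_\tau\big(\hat v(\theta_\tau,\beta_{\tau+1})-\hat v(\theta_\tau,\beta_\tau)\big).
\end{aligned}\tag{1}
$$
For $s_\tau=1$, the last line is $\theta_{\tau+1}=\theta_\tau-\mu_\tau\hat v(\theta_\tau,\beta_{\tau+1})$. This is the update of [1] with the confidence kept in $B$, and we call it *CAIL*. In *randomized CAIL*, the $s_\tau$ are independent exponential variables of mean one.

For an integer $k\ge0$, the accelerated learning rates are
$$\mu_\tau=\frac{12}{c(\tau+k+3)},\qquad\alpha_\tau=\frac1{L\sigma_1^2\mu_\tau^2}.\tag{2}$$
When $v(\theta,\beta)=\theta-\beta$, CAIL has the form of the accelerated method of [12, 13]. We show that the acceleration survives a nonlinear, model-dependent and sampled reweighting.

### 4.2 Theoretical Results

All theorems are proved in the appendix.

**Theorem 1.** (Accelerated Convergence) *Suppose a $\rho$-Lipschitz rule is $(c,\delta)$-aligned on $X$. Use the learning rates (2), either in CAIL with $F$ convex or in randomized CAIL with $F$ arbitrary. Suppose $\theta'_0,\dots,\theta'_{T-1}\in X$ almost surely, which is automatic for $X=\mathbb R^p$. Put*
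$$K=M+\sigma_1\rho,\qquad G^2=\sigma_1^2D^2+\frac1T\sum_{\tau<T}\mathbb E\|\hat v(\theta_\tau,\beta_\tau)\|^2.$$
*Then*
$$\mathbb EF(\theta_T)\le\frac{(k+1)^3F(\theta_0)}{(T+k)^3}+\frac{7000\,LK^2G^2}{c^4(T+k)^2}+\frac{144\,LG\nu}{c^2(T+k)}+\frac{4\delta}c.\tag{3}$$
*If the inner gradients along the run are bounded, as assumed in [1], then $G=O(1)$. Without that assumption, take $k\ge96M/c$. Then $G=O(1)$ under Assumption 2, and $G^2=O(\log T)$ whenever $\Delta<\infty$.*

**Remark 1.** For CAIL with exact bounded gradients and $\delta=0$, the squared gradient studied in [1] is at most $2L\sigma_1^2\mu_T^2F(\theta'_T)=O(T^{-4})$, by Lemma 1. It remains $O(T^{-2})$ after the factor $\mu_T^2$ is removed.

**Remark 2.** The orders $1/T^2$ and $1/T$ in (3) are sharp. For the first, take $v=\theta-\beta$ and let $B$ be the unit ball. For every convex $F$ with a minimizer in $B$, that minimizer is a constant $(1,0)$-aligned rule. On such $1$-smooth functions, every deterministic method has worst-case error $\Omega(1/T^2)$ after $T$ gradient queries [22].

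For the second, take $F=\mathcal L_{\rm in}=\frac12(\theta-\nu)^2$, $\theta_0=0$ and independent symmetric noise $\pm\nu$. Under CAIL with any deterministic learning rates, $\nu-\theta_T$ is a combination of $\nu$ and the $T$ noise terms with weights summing to one. Hence $\mathbb EF(\theta_T)\ge\nu^2/(2T+2)$.

Next we ask whether the confidence is good on its own, that is, when the model is retrained with it.

**Theorem 2.** (Accelerated Convergence of the Confidence) *Suppose Assumption 2 holds and $F(\theta)\ge\frac\lambda2\|\theta-\theta^*\|^2$ for some $\theta^*$ and $\lambda>0$. Run CAIL with exact gradients and the learning rates (2). Suppose $F(\theta_\tau)\le C/\tau^2$ for all $\tau\ge1$, as Theorem 1 provides when $\delta=0$ and $G=O(1)$. Then for $T\ge k+2$,*
$$\bar\beta_T=\frac{\sum_{\tau=T}^{2T-1}\mu_\tau\beta_{\tau+1}}{\sum_{\tau=T}^{2T-1}\mu_\tau}\qquad\text{satisfies}\qquad\Phi(\bar\beta_T)\le\frac{9LM^2C}{4\lambda m^2T^2}.$$

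The existence of an aligned rule follows from qualitative properties of the demonstrations. Let $V(\theta)=\{v(\theta,\beta):\beta\in B\}$.

**Theorem 3.** (Acceleration from Diverse Demonstrations) *Let $F$ be convex, and let $X=\{F\le2F(\theta_0)+1\}$ be bounded. Suppose that*

1. *at each $\theta\in X$ with $F(\theta)>0$, some $w\in V(\theta)$ satisfies $\langle\nabla F(\theta),w\rangle>0$;*
2. *at each minimizer $\theta$ of $F$, the origin is interior to $V(\theta)$.*

*Then, for every sufficiently small $c$ and every $k$ sufficiently large given $c$, CAIL with exact gradients and the learning rates (2) satisfies $F(\theta_T)=O(1/T^2)$. Under Assumption 2 and the growth condition of Theorem 2, it also satisfies $\Phi(\bar\beta_T)=O(1/T^2)$.*

**Remark 3.** Condition 1 only says that some reweighting gives a descent direction. Both conditions hold if the origin is interior to $V(\theta)$ throughout $X$. In that case no relation between the inner and outer gradients is assumed.

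A small number of rankings typically leaves many minimizers of $F$. The last two theorems determine the optimal rate in that situation.

**Theorem 4.** (Convergence without Uniqueness) *Suppose Assumption 2 holds and a constant rule is $(c,\delta)$-aligned on $\mathbb R^p$, with $c\le m$. The function $F$ may be nonconvex. Run CAIL with constant learning rates $\mu\le1/(8M)$ and $\alpha=cm/(20L\sigma_1^2)$, and put $Q=\Delta+\sigma_1^2D^2/m$. Then*
$$\frac1T\sum_{\tau<T}\mathbb E\Phi(\beta_\tau)\le\frac{400L}{c^2}\Big(\frac Q{\mu T}+M\mu\nu^2\Big)+\frac{17\delta}c.$$
*For $\delta=0$ and $\mu=\min\{1/(8M),\sqrt{Q/(M\nu^2T)}\}$, a uniformly chosen iterate therefore has $\mathbb E\Phi=O(1/T+\nu/\sqrt T)$.*

**Remark 4.** Stationarity cannot give this conclusion. Let $\theta=(x,y)$, $B=[0,2]$, and
$$F=\tfrac12(x-y)_+^2,\qquad\mathcal L_{\rm in}=\tfrac12(x^2+y^2)+\tfrac32(x-2)_+^2-\beta(2x+y).$$
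The constant rule $u=0$ is $(2,0)$-aligned, and $\Phi(\beta)=\frac12\min\{\beta,(3-\beta)/2\}^2$. Projected descent with exact hypergradients, started at $\beta=2$, stays at a strict local minimum of value $1/8$. CAIL reaches the global minimum from every initialization.

For the lower bound, an *algorithm* makes $T$ adaptive and possibly randomized queries $(\theta,\beta)$, with $\|\theta\|\le R$ and $\beta\in B$. It then outputs $\hat\beta\in B$. Each query returns $F(\theta)$, $\nabla F(\theta)$ and the whole map $\hat v(\theta,\cdot)$. When $\nu=0$, it also returns the inner loss, its Hessian, the exact inner solution, $\Phi(\beta)$ and $\nabla\Phi(\beta)$. One CAIL iteration uses two queries.

**Theorem 5.** (Lower Bound) *For every $T\ge1$, $\nu\in[0,1]$ and $R>0$, there is a dimension in which every algorithm has an instance with*
$$\mathbb E\Phi(\hat\beta)-\min_B\Phi\ge\frac1{256}\max\Big\{\frac1T,\frac\nu{\sqrt T}\Big\}.$$
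*The instance has a convex outer loss and a strongly convex inner loss. It satisfies the hypotheses of Theorem 4 with $L=1$, $c=m=\frac12$, $M=\frac32$, $\sigma_1=203$, $D=2$, $\Delta\le1$ and $\delta=0$.*

**Remark 5.** On these same instances, Theorem 1 gives the model the rate $O(1/T^2+\nu/T)$. Learning the confidence is therefore strictly harder than learning the model. The outer loss here is half the squared distance to its set of minimizers, so uniqueness cannot be dropped from Theorem 2.

### 4.3 An Instance of CAIL

Consider the implementation of [1], based on AIRL [23], with a frozen generator $\pi>0$ and a linear reward $\theta^\top\phi(s,a)$ with bounded features. Then
$$\ell_i(\theta)=\tfrac1n\log\big(1+\pi(a_i|s_i)e^{-\theta^\top\phi_i}\big),$$
and $\ell_0$ is the discriminator loss on generated data. The outer loss is the smoothed ranking loss of [1], which is convex and smooth in $\theta$. Add weight decay to both losses and let $B=[0,b]^n$. Assumptions 1 and 2 and the growth condition of Theorem 2 then hold.

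Suppose $\operatorname{conv}\{\phi_i\}$ contains a ball around the origin. On the compact set $X$ of Theorem 3, we have $\nabla\ell_i(\theta)=-\gamma_i(\theta)\phi_i$ with all $\gamma_i(\theta)\ge\gamma>0$. Therefore
$$V(\theta)\supseteq\nabla\ell_0(\theta)-\gamma b\operatorname{conv}\{\phi_i\}.$$
For large enough $b$, the origin is interior to this set throughout $X$. By Theorem 3, both the model and the averaged confidence reach global optimality at rate $O(1/T^2)$, whatever the rankings are.

## 5 Conclusion

**Summary.** With a growing confidence learning rate, CAIL is an accelerated method. It reaches the optimal rate for the model and passes that rate to the confidence when the model is identified. Without identification, the optimal rate for the confidence is slower, and CAIL attains it with constant learning rates.

**Limitations and Future Work.** Our hypotheses replace the per-step alignment of [1] and are not implied by it. We use a bounded confidence set and the affine dependence on the confidence. The learning rates require a valid $c$, and the constants in Theorem 3 depend on the instance. Optimality refers to the dependence on $T$ and, for the confidence, on $\nu$, but not on condition numbers. Relating the outer loss to the return of a jointly trained generator remains open.

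## A Proofs

### A.1 Preliminaries

Within one iteration we drop the index $\tau$ and mark the next iterate by $+$. We write
$$d=\nabla F(\theta'),\qquad v=v(\theta,\beta),\qquad\hat v=\hat v(\theta,\beta),\qquad\hat v^+=\hat v(\theta,\beta^+).$$
The expectation $\mathbb E_\tau$ conditions on all earlier iterations.

**Lemma 1.** *For all $x,y$, we have $\|\nabla F(y)\|^2\le2LF(y)$ and $F(x)\le2F(y)+L\|x-y\|^2$.*

*Proof.* Smoothness gives $0\le F(y-\nabla F(y)/L)\le F(y)-\|\nabla F(y)\|^2/(2L)$. Smoothness and Young's inequality give $F(x)\le F(y)+\|\nabla F(y)\|^2/(2L)+L\|x-y\|^2$. ∎

**Lemma 2.** *Consider CAIL with $F$ convex, or randomized CAIL, and suppose $\alpha\mu^2L\sigma_1^2\le1$. For every $u\in B$ determined by earlier iterations,*
$$\mathbb E_\tau\Big[F(\theta^+)+\frac{\|\beta^+-u\|^2}{2\alpha}\Big]\le F(\theta)+\frac{\|\beta-u\|^2}{2\alpha}-\mu\,\mathbb E_\tau\langle d,\hat v(\theta,u)\rangle.$$

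*Proof.* Smoothness at $\theta'$ gives
$$F(\theta^+)\le F(\theta')+\mu\langle d,\hat v\rangle-\mu\langle d,\hat v^+\rangle+\tfrac12L\mu^2\sigma_1^2\|\beta^+-\beta\|^2.$$
The projection satisfies $\langle\beta+\alpha\mu\hat J^\top d-\beta^+,u-\beta^+\rangle\le0$. Since $\hat v(\theta,\cdot)$ is affine, this reads
$$\mu\langle d,\hat v(\theta,u)-\hat v^+\rangle\le\frac{\|\beta-u\|^2-\|\beta^+-u\|^2-\|\beta^+-\beta\|^2}{2\alpha}.$$
When the two displays are combined, the coefficient of $\|\beta^+-\beta\|^2$ is nonpositive. It remains to show that $\mathbb E_\tau[F(\theta')+\mu\langle d,\hat v\rangle]\le F(\theta)$.

For $s=1$, this is convexity. For exponential $s$, condition on the mini-batch and put $\varphi(s)=F(\theta-s\mu\hat v)$. This function grows at most quadratically, so integration by parts gives $\mathbb E[\varphi(s)-\varphi'(s)]=\varphi(0)$. Since $\varphi'(s)=-\mu\langle d,\hat v\rangle$, the claim holds with equality. ∎

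**Lemma 3.** *Let $u(\cdot)$ be $\rho$-Lipschitz and $(c,\delta)$-aligned on $X$, and put $K=M+\sigma_1\rho$. If $\theta'\in X$, then*
$$\langle d,v(\theta,u(\theta))\rangle\ge\frac c2F(\theta')-\frac{LK^2}c\|\theta'-\theta\|^2-\delta.$$

*Proof.* The map $\theta\mapsto v(\theta,u(\theta))$ is $K$-Lipschitz. The left side is therefore at least $cF(\theta')-\delta-K\|d\|\|\theta'-\theta\|$. Now use
$$K\|d\|\|\theta'-\theta\|\le\frac c{4L}\|d\|^2+\frac{LK^2}c\|\theta'-\theta\|^2$$
and Lemma 1. ∎

### A.2 Proof of Theoretical Results

#### Proof of Theorem 1

Put $u_\tau=u(\theta_\tau)$ and
$$f_\tau=\mathbb EF(\theta_\tau),\qquad R_\tau=\mathbb E\|\beta_\tau-u_\tau\|^2,\qquad G_\tau^2=\sigma_1^2D^2+\mathbb E\|\hat v\|^2.$$
In both versions of the algorithm, $s$ is independent of the mini-batch, $\mathbb Es=1$ and $\mathbb Es^2\le2$. Hence $\mathbb E\|\theta'-\theta\|^2\le2\mu^2G_\tau^2$.

*Alignment.* Lemma 1 gives $F(\theta')\ge\frac12F(\theta)-\frac L2\|\theta'-\theta\|^2$. By Lemma 3 and $c\le K$,
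$$\mathbb E\langle d,v(\theta,u_\tau)\rangle\ge\frac c4f_\tau-\frac{5LK^2}{2c}\mu^2G_\tau^2-\delta.$$

*Noise.* The error $\zeta_u=\hat v(\theta,u_\tau)-v(\theta,u_\tau)$ has conditional mean zero. Therefore
$$\mathbb E\langle d,\zeta_u\rangle=\mathbb E\langle d-\nabla F(\theta),\zeta_u\rangle\ge-L\mu G_\tau\nu.$$

*Motion of the comparator.* We have $\mathbb E\|\theta^+-\theta\|\le\mu(\mathbb E\|\hat v\|+\sigma_1D)\le\sqrt2\mu G_\tau$. It follows that
$$\mathbb E\|\beta^+-u_\tau\|^2\ge R_{\tau+1}-2\sqrt2D\rho\mu G_\tau.$$
After multiplication by $1/(2\alpha)=L\sigma_1^2\mu^2/2$, the last term has size at most $\sqrt2LKG_\tau^2\mu^3\le\frac{3LK^2}{2c}G_\tau^2\mu^3$.

Inserting these three estimates into Lemma 2 gives
$$f_{\tau+1}\le\Big(1-\frac{c\mu_\tau}4\Big)f_\tau+\frac{L\sigma_1^2\mu_\tau^2}2(R_\tau-R_{\tau+1})+\frac{4LK^2}cG_\tau^2\mu_\tau^3+L\nu G_\tau\mu_\tau^2+\delta\mu_\tau.\tag{4}$$

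*Summation.* Let $W_\tau=(\tau+k)(\tau+k+1)(\tau+k+2)$. For $\tau<T$,
$$W_{\tau+1}\Big(1-\frac{c\mu_\tau}4\Big)=W_\tau,\qquad W_{\tau+1}\mu_\tau=\frac4c(W_{\tau+1}-W_\tau),$$
$$a_\tau:=W_{\tau+1}\mu_\tau^2\le\frac{144(T+k)}{c^2},\qquad W_{\tau+1}\mu_\tau^3\le\frac{1728}{c^3}.$$
The sequence $a_\tau$ increases and $0\le R_\tau\le D^2$. Summation by parts thus gives $\sum_{\tau<T}a_\tau(R_\tau-R_{\tau+1})\le a_{T-1}D^2$. Also $\sum_{\tau<T}G_\tau^2=TG^2$ and $\sum_{\tau<T}G_\tau\le TG$. Multiplying (4) by $W_{\tau+1}$ and summing, we obtain
$$W_Tf_T\le W_0f_0+\frac{72L\sigma_1^2D^2(T+k)}{c^2}+\frac{6912LK^2G^2T}{c^4}+\frac{144LG\nu T(T+k)}{c^2}+\frac{4\delta}cW_T.$$
Since $W_T\ge(T+k)^3$, $W_0\le(k+1)^3$, $\sigma_1D\le G$ and $c\le K$, this proves (3).

*The size of $G$.* Let $k\ge96M/c$, so that $\mu_\tau\le1/(8M)$. Put $P(\theta)=\mathcal L_{\rm in}(\theta,\beta_0)-\inf\mathcal L_{\rm in}(\cdot,\beta_0)$, $w=v(\theta,\beta_0)$ and $\varepsilon=3(\nu+\sigma_1D)$. Then
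$$\theta^+=\theta-\mu(sw+e),\qquad e=s(\hat v-w)+\hat J(\beta^+-\beta).$$
We have $\mathbb E_\tau\|\hat v-w\|^2\le(\nu+\sigma_1D)^2$, and so $\mathbb E_\tau\|e\|^2\le\varepsilon^2$. In particular, to bound $G$ it suffices to bound the average of $\mathbb E\|w_\tau\|^2$. By smoothness,
$$\mathbb E_\tau P(\theta^+)\le P(\theta)-\mu\|w\|^2+\mu\varepsilon\|w\|+M\mu^2(2\|w\|^2+\varepsilon^2)\le P(\theta)-\frac\mu4\|w\|^2+\mu\varepsilon^2.$$
Summing gives
$$\frac1T\sum_{\tau<T}\mathbb E\|w_\tau\|^2\le\frac{4(\Delta+\varepsilon^2\sum_{\tau<T}\mu_\tau)}{T\mu_{T-1}}=O(\log T).$$
Under Assumption 2, we have $P(\theta)\le M\|w\|^2/(2m^2)$. The same one-step inequality then gives $\mathbb EP(\theta_\tau)\le\max\{\Delta,2M\varepsilon^2/m^2\}$ by induction. Since $\|w\|^2\le2MP(\theta)$, we conclude that $G=O(1)$. ∎

#### Proof of Theorem 2

For $T\le\tau\le2T$, the growth condition gives $\|\theta_\tau-\theta^*\|\le r:=\sqrt{2C/\lambda}/T$. Moreover,
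$$A:=\sum_{\tau=T}^{2T-1}\mu_\tau\ge\frac{12T}{c(2T+k+2)}\ge\frac4c.$$
The map $v$ is affine in $\beta$, and $\mu_\tau v(\theta_\tau,\beta_{\tau+1})=\theta_\tau-\theta_{\tau+1}$. Hence
$$v(\theta^*,\bar\beta_T)=\frac{\theta_T-\theta_{2T}}A+\frac1A\sum_{\tau=T}^{2T-1}\mu_\tau\big(v(\theta^*,\beta_{\tau+1})-v(\theta_\tau,\beta_{\tau+1})\big).$$
Its norm is at most $cr/2+Mr\le3Mr/2$. By Assumption 2, some point of $\mathcal S(\bar\beta_T)$ lies within $3Mr/(2m)$ of $\theta^*$. The result follows from $F(\theta)\le\frac L2\|\theta-\theta^*\|^2$. ∎

#### Proof of Theorem 3

*Construction of a rule.* For each $z\in X$, we find an open ball $U_z$ around $z$, a constant $c_z>0$ and a Lipschitz map $u_z:U_z\to B$ such that
$$\langle\nabla F(\theta),v(\theta,u_z(\theta))\rangle\ge c_zF(\theta)\qquad\text{on }U_z.$$
If $F(z)>0$, Condition 1 and continuity provide a constant $u_z$.

If $F(z)=0$, Condition 2 provides $b_0,\dots,b_p\in B$ whose gradients $v(z,b_j)$ are the vertices of a simplex with the origin in its interior. Consider the linear system
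$$\sum_j\lambda_jv(\theta,b_j)=\theta-z,\qquad\sum_j\lambda_j=1.$$
At $\theta=z$ it is nonsingular and has a positive solution. Its coefficients are Lipschitz in $\theta$, so on a small ball its solution is positive and Lipschitz. Put $u_z(\theta)=\sum_j\lambda_j(\theta)b_j$. Then $v(\theta,u_z(\theta))=\theta-z$, and convexity gives the inequality with $c_z=1$.

Finitely many balls $U_{z_i}$ cover the compact set $X$. Choose smooth functions $\eta_i\ge0$, compactly supported in $U_{z_i}$, that sum to one on $X$. The map $u=\Pi_B(\sum_i\eta_iu_{z_i})$ is Lipschitz on $\mathbb R^p$, and the projection is inactive on $X$. Since $v$ is affine in $\beta$, the rule $u$ is $(c,0)$-aligned on $X$ for every $c\le\min\{M,\min_ic_{z_i}\}$.

*The run stays in $X$.* Put $\bar G^2=\sigma_1^2D^2+\max_{X\times B}\|v\|^2$, and choose $k$ so that $7000LK^2\bar G^2/(c^4k^2)\le1/4$. Then also $L\mu_0^2\bar G^2\le1/4$.

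We show by induction that $F(\theta_\tau)\le F(\theta_0)+1/4$. Suppose this holds for all $\tau<T$. These iterates lie in $X$, so $G\le\bar G$. Lemma 1 gives $F(\theta'_\tau)\le2F(\theta_0)+3/4$, so the pseudo-updates also lie in $X$. Thus (3) applies with $\nu=\delta=0$ and proves the claim at $T$.

Consequently, (3) holds for every $T$ with $G\le\bar G$, and $F(\theta_T)=O(1/T^2)$. Theorem 2 gives the statement about $\bar\beta_T$. ∎

#### Proof of Theorem 4

Let $u$ be the aligned confidence, and let $P(\theta,\beta)=\mathcal L_{\rm in}(\theta,\beta)-\min\mathcal L_{\rm in}(\cdot,\beta)$. Write $\zeta=\hat v-v$, $\zeta_u=\hat v(\theta,u)-v(\theta,u)$, and
$$\bar f=\frac1T\sum_{\tau<T}\mathbb EF(\theta'_\tau),\qquad H=\frac1T\sum_{\tau<T}\mathbb E\|v(\theta_\tau,\beta_\tau)\|^2,\qquad\mathcal E=\frac Q{\mu T}+M\mu\nu^2.$$
We repeatedly use $c\le m\le M$, $M\mu\le1/8$ and $\mathbb E_\tau\|\hat v\|^2\le\|v\|^2+\nu^2$. By Lemma 1, the quantity $z=\sigma_1\|\beta^+-\beta\|$ satisfies
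$$z^2\le\alpha^2\mu^2\sigma_1^4\|d\|^2\le\frac{c^2m^2\mu^2}{200L}F(\theta').\tag{5}$$

*Step 1: the model tracks the inner solution.* The function $\mathcal L_{\rm in}(\cdot,\beta^+)-\mathcal L_{\rm in}(\cdot,\beta)$ is $z$-Lipschitz. Comparing its values at $\theta$ and at the nearest point of $\mathcal S(\beta^+)$ gives
$$P(\theta,\beta^+)\le P(\theta,\beta)+z\operatorname{dist}(\theta,\mathcal S(\beta^+))\le P(\theta,\beta)+\frac{z(\|v\|+z)}m.$$
Both $\|v(\theta,\beta^+)-v\|$ and $\|\hat v^+-\hat v\|$ are at most $z$. Smoothness along the step $\theta^+=\theta-\mu\hat v^+$ therefore yields
$$
\begin{aligned}
P(\theta^+,\beta^+)\le{}&P(\theta,\beta)-\mu\|v\|^2-\mu\langle v,\zeta\rangle+M\mu^2\|\hat v\|^2\\
&+\Big(\frac1m+2\mu\Big)z\|v\|+\mu z\|\zeta\|+\Big(\frac1m+\mu+M\mu^2\Big)z^2.
\end{aligned}
$$
By Young's inequality,
$$\Big(\frac1m+2\mu\Big)z\|v\|\le\frac\mu4\|v\|^2+\frac{25z^2}{16m^2\mu},\qquad\mu z\|\zeta\|\le M\mu^2\|\zeta\|^2+\frac{z^2}{4M}.$$
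Also $\frac1m+\mu+M\mu^2+\frac1{4M}\le\frac2m\le\frac1{4m^2\mu}$. Hence
$$\mathbb E_\tau P(\theta^+,\beta^+)\le P(\theta,\beta)-\frac\mu2\|v\|^2+\frac{2\,\mathbb E_\tau z^2}{m^2\mu}+2M\mu^2\nu^2.$$
Summing and using (5), we get
$$H\le\frac{2\Delta}{\mu T}+\frac{c^2}{50L}\bar f+4M\mu\nu^2.\tag{6}$$

*Step 2: the distance to $u$.* Projection is nonexpansive, so
$$\frac{\|\beta^+-u\|^2-\|\beta-u\|^2}{2\alpha\mu}\le\langle d,v\rangle-\langle d,v(\theta,u)\rangle+\langle d,\zeta-\zeta_u\rangle+\frac{\alpha\mu\sigma_1^2}2\|d\|^2.$$
We bound the four terms by Lemma 1, by Lemma 3 with $K=M$, and by subtracting $\nabla F(\theta)$ from $d$ in the noise term:
$$
\begin{aligned}
\langle d,v\rangle&\le\frac c8F(\theta')+\frac{4L}c\|v\|^2,\\
-\langle d,v(\theta,u)\rangle&\le-\frac c2F(\theta')+\frac{LM^2\mu^2}c\|\hat v\|^2+\delta,\\
\mathbb E_\tau\langle d,\zeta-\zeta_u\rangle&\le2L\mu\nu\sqrt{\|v\|^2+\nu^2}\le L\mu(\|v\|^2+2\nu^2),\\
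\frac{\alpha\mu\sigma_1^2}2\|d\|^2&\le\frac c8F(\theta').
\end{aligned}
$$
Summing gives
$$\frac c4\bar f\le\frac{10L\sigma_1^2D^2}{cm\mu T}+\frac{5L}cH+\frac{3L}cM\mu\nu^2+\delta.$$
Substitute (6) and move the resulting term $c\bar f/10$ to the left. Since $\frac14-\frac1{10}\ge\frac18$,
$$\bar f\le\frac{184L}{c^2}\mathcal E+\frac{8\delta}c.\tag{7}$$

*Step 3: the bi-level objective.* Let $\bar\theta\in\mathcal S(\beta)$ be nearest to $\theta$. By Lemma 1 and Assumption 2,
$$\Phi(\beta)\le F(\bar\theta)\le2F(\theta')+2L\big(\|v\|^2/m^2+\mu^2\|\hat v\|^2\big).$$
Averaging and using (6), we obtain
$$\frac1T\sum_{\tau<T}\mathbb E\Phi(\beta_\tau)\le2\bar f+\frac L{c^2}(3H+M\mu\nu^2)\le2.06\,\bar f+\frac{13L}{c^2}\mathcal E.$$
The theorem follows from (7). ∎

#### Proof of Theorem 5

Put
$$N=\big\lceil\min\{4T,\sqrt{8T}/\nu\}\big\rceil,\qquad q=\frac2{2+N\nu^2},$$
with $N=4T$ if $\nu=0$. Then $N(2+N\nu^2)\ge8T$, which means $N\ge4qT$. Also $N\le\min\{4T,4\sqrt T/\nu\}$. We first construct an unscaled instance.

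*Step 1: the instance.* Let $\chi(t)=40\sin(t/10)$. Let $\omega(t)=t-\sin(2\pi t)/(2\pi)$ on $[0,1]$, extended by $0$ on the left and $1$ on the right, and put $\psi(t)=\omega((t-1)/200)$. Then $\psi$ is $C^2$, vanishes for $t\le1$ and equals one for $t\ge201$. It satisfies $0\le\psi\le1$, $|\psi'|\le10^{-2}$ and $|\psi''|\le10^{-3}$.

Choose distinct indices $i_1,\dots,i_N$ uniformly at random from $\{1,\dots,n\}$. For $\theta=(x,y)\in\mathbb R^{2n}$ and $b\in\mathbb R^n$ with $\|b\|\le4\sqrt N$, define
$$\tilde F(\theta)=\frac12\sum_{j=1}^N(-x_{i_j}-1)_+^2,\qquad\tilde{\mathcal L}(\theta,b)=\frac12\|\theta\|^2-\langle b,x+202y\rangle+\sum_{j=1}^NC_j(\theta),$$
where $C_1=\chi(x_{i_1})$ and $C_j=\psi(y_{i_{j-1}})\chi(x_{i_j})$ for $j\ge2$.

The function $\tilde F$ is convex and $1$-smooth. The $C_j$ involve disjoint sets of variables, and they satisfy $\|\nabla^2C_j\|\le0.44$ and $\|\nabla C_j\|^2\le17$. Thus $\tilde{\mathcal L}$ is $\frac12$-strongly convex and $\frac32$-smooth in $\theta$. Its mixed derivative has norm $\sqrt{1+202^2}\le203$.

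*Step 2: an aligned confidence.* Let $u$ equal $4$ at the chosen indices and $0$ elsewhere. Since $|\psi\chi'|\le4$ and $|\chi'|\le4$, we have $\partial_{x_{i_j}}\tilde{\mathcal L}(\theta,u)\le x_{i_j}$. Therefore
$$\langle\nabla\tilde F(\theta),\nabla_\theta\tilde{\mathcal L}(\theta,u)\rangle\ge\sum_j(-x_{i_j}-1)_+(-x_{i_j})\ge2\tilde F(\theta).$$
Evaluating at the inner solution for $u$ shows that the bi-level objective satisfies $\tilde\Phi(u)=0$.

*Step 3: a good confidence must find the last index.* Suppose $\tilde\Phi(b)<1/2$, and let $(x,y)$ be the inner solution. Then $x_{i_j}>-2$ for all $j$. Assume that the factor multiplying $\chi(x_{i_j})$ in $C_j$ equals one, as it does for $j=1$. The map $t\mapsto t+\chi'(t)$ is increasing, so the inner optimality conditions give
$$b_{i_j}=x_{i_j}+\chi'(x_{i_j})>-2+4\cos(0.2)>1,\qquad y_{i_j}\ge202b_{i_j}-0.4>201.$$
The next factor is then also one. By induction, $b_{i_N}>1$.

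*Step 4: the mini-batch.* Let $\kappa(\theta)$ be the largest $j$ with $y_{i_j}>1$, or $0$ if there is none. Then $\nabla C_j(\theta)=0$ for $j>\kappa+1$.

At query $t$, draw an independent $\xi_t\sim\mathrm{Bernoulli}(q)$. Return the inner gradient with the term $\nabla C_{\kappa+1}$, if it exists, multiplied by $\xi_t/q$. This estimate is unbiased and has the exact Jacobian in $b$. Its variance is at most $17(1-q)/q=17N\nu^2/2$.

*Step 5: indices are revealed one at a time.* Unscaled queries have $\|\theta\|\le4\sqrt NR$. Say that a query *touches* $i$ if $\max\{|x_i|,|y_i|,202|b_i|\}\ge1$. Each query touches at most $Z=16N(R^2+202^2)$ indices. Treat the output as query $T+1$ with $\theta=0$, and let $r_t=\xi_1+\dots+\xi_t$.

Suppose query $t\le T$ touches no $i_j$ with $j>r_{t-1}$. Then $\kappa\le r_{t-1}$. Near the query, the terms of $\tilde F$ with $j>r_{t-1}$ vanish, as do the $C_j$ with $j>r_{t-1}+1$. If $\xi_t=0$, the gradient of $C_{r_{t-1}+1}$ is either zero or suppressed. The answer therefore equals that of the instance truncated to the terms $j\le r_t$.

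The same holds for the additional answers when $\nu=0$, in which case $r_t=t$. Indeed, for $t\le j<N$, the inner solution has $(y_{i_j},x_{i_{j+1}})=(202b_{i_j},b_{i_{j+1}})$. Both entries have absolute value below one, and this persists near $b$. So the terms $j>t$ affect neither the inner solution nor $\tilde\Phi$ near $b$.

Now simulate the algorithm, always answering query $t$ from the instance truncated at $r_t$. Condition on the algorithm's randomness, on all the $\xi$'s, and on the indices $i_j$ with $j\le r_{t-1}$. Query $t$ is then fixed, and each later index is uniform over at least $n-N$ values. By a union bound, the probability that some query touches a later index is at most
$$\frac{(T+1)NZ}{n-N}\le\frac14$$
for large $n$. Outside this event, the simulated and real runs coincide.

Markov's inequality gives $\Pr(r_T\ge N)\le qT/N\le1/4$. With probability at least $1/2$, the output $\hat b$ therefore does not touch $i_N$. By Step 3, $\mathbb E\tilde\Phi(\hat b)\ge1/4$. This holds on average over the indices, and hence for some fixed choice of them.

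*Step 6: scaling.* Put $h=1/(4\sqrt N)$ and
$$F(\theta)=h^2\tilde F(\theta/h),\qquad\mathcal L_{\rm in}(\theta,\beta)=h^2\tilde{\mathcal L}\big(\theta/h,(\beta-\mathbf 1)/h\big),\qquad B=\{\beta:\|\beta-\mathbf 1\|\le1\}.$$
All confidences in $B$ are nonnegative, and $D=2$. The smoothness, strong convexity, Jacobian and alignment constants are unchanged. The variance is at most $17h^2N\nu^2/2\le\nu^2$. At $\theta_0=0$ and $\beta_0=\mathbf 1$, the inner gradient has norm $4h$, so $\Delta\le16h^2\le1$. Finally, $\min_B\Phi=0$ and
$$\mathbb E\Phi(\hat\beta)\ge\frac{h^2}4=\frac1{64N}\ge\frac1{256}\max\Big\{\frac1T,\frac\nu{\sqrt T}\Big\}.\qquad∎$$
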